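# A Constraint-reduced Algorithm for Semidefinite Optimization with at Most $2m$ Active Blocks and Any Order of Local Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study block diagonal semidefinite programs of order $n$ that have $m$ linearly independent equality constraints and a primal-dual solution with zero gap. However many blocks there are, the central path is asymptotic, in its local norm, to a weighted central path of one subproblem with at most $2m$ blocks. The number $2m$ is best possible. We use this to build an interior point method whose steps are computed with Schur complement matrices from at most $2m$ blocks. The method works in exact arithmetic, needs a bound on the norm of a solution, and uses a sampling routine that succeeds with high probability. It takes $O(n\log(1/\epsilon))$ iterations, and the number of subproblems it uses is bounded in terms of $m$ and $n$ alone. The gap and residuals converge with any prescribed Q-order, using a predictor whose degree depends on the instance. Strict feasibility, strict complementarity and nondegeneracy are not assumed.

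**Keywords:** Semidefinite programming, Constraint reduction, Weighted central path, Quadratic convergence, Degeneracy.

**AMS Classification:** 90C22, 90C51, 65K05

## 1 Introduction

When a semidefinite program (SDP) has many diagonal blocks, an interior point method (IPM) spends most of its time adding their contributions to the Schur complement matrix. Constraint reduction keeps only some of them. We ask how few can be kept without losing polynomial complexity or fast local convergence.

Without constraint reduction, local convergence has been studied at length. Under strict complementarity, Luo, Sturm and Zhang [1] proved superlinear convergence, and Kojima, Shida and Shindoh [2] obtained quadratic convergence with the AHO direction. Stoer, Wechs and Mizuno [3] handled linear complementarity problems without strict complementarity by high-order steps. Basu and Mohammad-Nezhad [4] studied the reparametrization $\tau=t^\rho$ that makes the central path of an SDP analytic at its limit. Mohammad-Nezhad, Sampourmahani and Terlaky [5] turned it into a high-order IPM, assuming strict feasibility, a suitable given $\rho$, and a uniform regularity condition. These methods use the full Newton system.

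Constraint-reduced methods for linear and quadratic programming converge quadratically under nondegeneracy assumptions [6, 7]. For SDP, Park and O'Leary [8] proved polynomial complexity, and Park [9] added superlinear convergence. Our starting point is the later algorithm of Park [10], which has Q-order at least 1.5 under strict feasibility, strict complementarity and nondegeneracy. Park asks for a quadratically convergent constraint-reduced method. The analysis in [10] also gives no bound on the number of blocks kept, and its criterion can demand all of them (Example 2.1).

We improve the main theorem of [10] in three ways. We assume only independent constraints, a solution with zero gap, and one of the two starting points described in Sect. 2.

- **The reduction is guaranteed.** Each step uses matrices built from at most $2m$ blocks. A single weighted subproblem of this size tracks the whole tail of the central path, and in general no smaller one does (Theorem 2.1).
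- **The subproblem settles.** It changes at most $(n+1)^{m+O(1)}$ times, whatever the data and the accuracy (Theorem 4.2).
- **The Q-order is any prescribed integer $p\ge2$**, with none of the three regularity assumptions. Eventually an iteration needs one reduced factorization, work on the $2m$ blocks, and one pass over the data (Theorem 5.1).

The algorithmic statements hold with probability at least $1-\delta$ for a chosen $\delta$. They hold with certainty in a deterministic variant whose early iterations cost more. The case $p=2$ gives the quadratic rate Park asked for, although we use the dual barrier rather than the AHO direction suggested in [10].

The new idea is to stop requiring that the omitted part of the Schur complement be negligible. We reweight the retained blocks so that they reproduce the barrier *gradient* exactly, and we approximate the Hessian only within a polynomial factor. In suitable coordinates the contribution of each block has bounded variation along the central path. Weights chosen late enough therefore remain valid forever.

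Several ingredients are borrowed. The reparametrized predictor follows [3, 4, 5], and the infeasible path is that of Potra and Sheng [11]. The reweighting is Carathéodory's argument, and the count $2m$ parallels Steinitz's theorem. Bézout bounds along the central path appear in Dedieu, Malajovich and Shub [12]. Randomized preconditioning with a correction that restores feasibility appears in Chowdhury et al. [13]. Weights are used for a different purpose, lowering worst-case complexity, in [14, 15]. Our global iteration bounds are the classical ones.

Section 2 develops the reduced paths and Sect. 3 states the algorithm. Sections 4 and 5 prove global and local convergence, and Sect. 6 concludes.

| Symbol | Meaning |
|---|---|
| $q$, $n_j$, $d$ | number of blocks, order of block $j$, and $\max_j n_j$ |
| $n=\sum_j n_j\ge2$ | order of the matrices |
| $G_j$ | block $j$ of a block diagonal matrix $G$ |
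| $G\bullet G'$ | $\operatorname{tr}(GG')$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$ | Euclidean or spectral norm, and Frobenius norm |
| $\Vert h\Vert_M$ | $(\bar h^TMh)^{1/2}$, for real $M\succ0$ and real or complex $h$ |
| $\Pi=\sum_j(mn_j^2+n_j^3)$ | cost of a *pass*: evaluating all slacks, their inverses and the gradient |
| $\widehat\Pi=m(md^2+d^3)$ | cost of a pass over $2m$ blocks, up to a constant |

Table 1: Notation. Standard assembly of the full Schur complement of dense data costs $\Theta(m\Pi)$.

We count exact arithmetic operations and root extractions, and constants in these counts are absolute. Constants in estimates such as $O(\tau)$ may depend on the instance and on fixed parameters, but not on $\tau$.

## 2 Constraint-reduced Paths

Consider the pair
$$\min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad \max\{b^Ty:\ \mathcal A^*y+Z=C,\ Z\succeq0\},\tag{1}$$
where $\mathcal AX=(A_i\bullet X)_{i=1}^m$ and $\mathcal A^*y=\sum_iy_iA_i$. The matrices $A_i,C,X,Z$ are symmetric and share a block diagonal structure. We write $\mathcal A_j$ for the restriction of $\mathcal A$ to block $j$. The following assumption holds throughout.

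**Assumption 1 (Solvability).** *The matrices $A_i$ are linearly independent, and there is a feasible $(X^*,y^*,Z^*)$ with $X^*\bullet Z^*=0$.*

Let $\beta=10^{-3}$. We allow two kinds of starting point $(X^0,y^0,Z^0)$.

- **(I)** A positive bound on $\|X^*\|$ and $\|Z^*\|$ is known, as in [10]. We enlarge it to cover $\|C\|$ and divide $b$ and $C$ by it. All three norms are then at most 1, and we start at $(I,0,I)$.
- **(F)** A feasible point is known with $Z^0\succ0$ and $\|(Z^0)^{1/2}X^0(Z^0)^{1/2}-\mu_0I\|_F\le\beta\mu_0$ for some $\mu_0>0$. We scale $b$ and $X^0$ so that $\mu_0=1$.

Put $R=Z^0+\mathcal A^*y^0-C$. For $0<\tau\le1$ define
$$b_\tau=(1-\tau)b+\tau\mathcal AX^0,\qquad Z(y,\tau)=C+\tau R-\mathcal A^*y,$$
$$\mathcal N(\tau)=\{(X,y,Z):\ \mathcal AX=b_\tau,\ Z=Z(y,\tau)\succ0,\ \|Z^{1/2}XZ^{1/2}-\tau I\|_F\le\beta\tau\}.$$
The starting point lies in $\mathcal N(1)$. On $\mathcal N(\tau)$ the primal and dual residuals are $\tau$ times the initial ones, and
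$$X\succeq(1-\beta)\tau Z^{-1},\qquad (1-\beta)n\tau\le X\bullet Z\le(1+\beta)n\tau.\tag{2}$$

For weights $w\in[0,q]^q$, call block $j$ *active* if $w_j>0$, and let
$$f^w_\tau(y)=-\frac{b_\tau^Ty}{\tau}-\sum_{j\text{ active}}w_j\log\det Z_j(y,\tau).$$
This function is defined where the active blocks of $Z$ are positive definite. Put $g_j=\mathcal A_jZ_j^{-1}$, and define $H_j\in\mathbb R^{m\times m}$ by $H_jh=\mathcal A_j(Z_j^{-1}(\mathcal A_j^*h)Z_j^{-1})$. Then
$$\nabla f^w_\tau=\sum_{j\text{ active}}w_jg_j-\frac{b_\tau}{\tau},\qquad \nabla^2f^w_\tau=H_w:=\sum_{j\text{ active}}w_jH_j.\tag{3}$$
We omit $w$ when all weights equal 1. Note that $\|h\|_H=\|Z^{-1/2}(\mathcal A^*h)Z^{-1/2}\|_F$. So if $Z(y,\tau)\succ0$ and $\|v-y\|_{H(y,\tau)}\le r<1$, then for this $\tau$ and every $j$,
$$(1-r)Z_j(y)\preceq Z_j(v)\preceq(1+r)Z_j(y),\qquad \frac{H_j(y)}{(1+r)^2}\preceq H_j(v)\preceq\frac{H_j(y)}{(1-r)^2}.\tag{4}$$

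The point
$$(\widetilde X,\widetilde y,\widetilde Z)=\tau(X^0,y^0,Z^0)+(1-\tau)(X^*,y^*,Z^*)$$
is strictly feasible for the data $(b_\tau,C+\tau R)$. Hence $f_\tau$ has a unique minimizer $y(\tau)$, which is analytic in $\tau$ by the implicit function theorem. Together with $Z(\tau)=Z(y(\tau),\tau)$ and $X(\tau)=\tau Z(\tau)^{-1}$, it forms the *central path*. On this path $\tau H$ is the Schur complement matrix of the HKM and AHO directions. We write $\|h\|_\tau=\|h\|_{H(y(\tau),\tau)}$.

**Lemma 2.1 (Standard bounds).** *On $\mathcal N(\tau)$ we have $X\bullet\widetilde Z+\widetilde X\bullet Z=O(\tau)$, for any choice of the solution in Assumption 1. For the solution used in (I), this sum is at most $(2+\beta)n\tau$. Moreover, $X$, $y$, $Z$ and $\tau Z^{-1}$ are $O(1)$, and for some $c>0$,*
$$c^{-1}\|h\|\le\|h\|_\tau\le c\,\|h\|/\tau.\tag{5}$$

*Proof.* We have $X-\widetilde X\in\ker\mathcal A$ and $Z-\widetilde Z\in\operatorname{range}\mathcal A^*$. So the sum equals $X\bullet Z+\widetilde X\bullet\widetilde Z$, where
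$$\widetilde X\bullet\widetilde Z=\tau^2X^0\bullet Z^0+\tau(1-\tau)(X^0\bullet Z^*+X^*\bullet Z^0)=O(\tau).$$
In case (I), $X^*Z^*=0$ gives $X^*+Z^*\preceq I$, so $\widetilde X\bullet\widetilde Z\le n\tau$. Since $\widetilde X\succeq\tau X^0$ and $\widetilde Z\succeq\tau Z^0$, both $X$ and $Z$ are bounded. The remaining claims follow from (2) and the injectivity of $\mathcal A^*$. □

**Lemma 2.2 (Gradient-preserving weights).** *Let $g_1,\dots,g_q\in\mathbb R^m$, and let $S$ be a set of at most $m$ indices. In $O(qm+m^4\log n)$ operations one can find $w\in[0,q]^q$ with at most $2m$ nonzero entries such that*
$$w_j=1\quad(j\in S),\qquad \sum_jw_jg_j=\sum_jg_j.$$

*Proof.* Start with unit weights. Suppose more than $m$ indices outside $S$ have positive weight. Take $z\ne0$ supported on them with $\sum z_jg_j=0$, signed so that $\sum z_j\le0$. Some $z_j$ is negative, so we can move $w$ along $z$ until a weight vanishes. Repeat this while possible. The total weight never exceeds $q$.

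For the cost, the algorithm of [16] reduces $q$ weighted vectors to at most $m+1$ in $O(qm+m^4\log q)$ operations, preserving the total weight and the weighted sum. Apply it outside $S$, and then perform at most one elimination. □

Let $LL^T$ be the Cholesky factorization of $H(y(\tau),\tau)$. Along the central path define
$$\overline H_j(\tau)=L^{-1}H_jL^{-T},\qquad \overline g_j(\tau)=L^{-1}g_j.$$
For an interval $\mathcal I$, let $V(\mathcal I)$ be the sum of the total variations on $\mathcal I$ of all entries of all $\overline H_j$ and $\overline g_j$.

**Lemma 2.3 (Bounded variation).** $V((0,1])\le32\,qm^3n^{3/2}(n+1)^m$.

*Proof.* We have $0\preceq\overline H_j\preceq I$ and $|h^Tg_j|\le\sqrt n\,\|h\|_H$. So each entry $\phi(\tau)$ is an analytic function with $|\phi|\le\sqrt n$.

We first express $\phi^2$ rationally. Let $\Delta=\det Z(y,\tau)$. Then $\Delta g_j$ and $Q_j=\Delta^2H_j$ are polynomials in $(y,\tau)$ of degrees at most $n$ and $2n$. Put $Q=\sum_j Q_j$. Let $\xi_i$ be the last column of the adjugate of the leading $i\times i$ submatrix of $Q$, padded with zeros. Its degree is at most $2n(m-1)$. By Gram–Schmidt, row $i$ of $L^{-1}$ is $\Delta\,\xi_i^T/(\xi_i^TQ\xi_i)^{1/2}$. Therefore
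$$(\overline H_j)_{ik}^2=\frac{(\xi_i^TQ_j\xi_k)^2}{(\xi_i^TQ\xi_i)(\xi_k^TQ\xi_k)},\qquad (\overline g_j)_i^2=\frac{(\xi_i^T\Delta g_j)^2}{\xi_i^TQ\xi_i}.$$
Thus $\phi^2=a/a'$ for polynomials $a,a'$ of degree at most $8mn$, with $a'>0$ on the path.

Suppose $\phi$ is not constant, and let $\phi(\tau_0)=z$. Then $(y(\tau_0),\tau_0)$ solves the $m+1$ polynomial equations
$$\tau\Delta\,\nabla f_\tau(y)=0,\qquad a-z^2a'=0.$$
The first $m$ have degree at most $n+1$, and their Jacobian in $y$ is nonsingular at this point. Their nearby complex solutions therefore form the analytic continuation of the path. On this curve $\phi^2-z^2$ is a nonzero analytic function, so the solution is isolated in $\mathbb C^{m+1}$.

By Bézout's bound for isolated solutions, $\phi$ takes each value at most $8mn(n+1)^m$ times. Its total variation is the integral of this count over $z\in[-\sqrt n,\sqrt n]$. Summing over the at most $2qm^2$ entries proves the lemma. □

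We measure the quality of $w$ by
$$\sigma_w(\tau)=\lambda_{\min}\Big(\sum_jw_j\overline H_j(\tau)\Big),\qquad e_w(\tau)=\Big\|\sum_j(w_j-1)\overline g_j(\tau)\Big\|.$$
At $y(\tau)$ we have $H_w\succeq\sigma_wH$ and $\|\nabla f^w_\tau\|_{H^{-1}}=e_w$. Over an interval $\mathcal I$, each of $\sigma_w$ and $e_w$ changes by at most $qV(\mathcal I)$. In particular, both have limits as $\tau\downarrow0$.

**Lemma 2.4 (Distance between the paths).** *If $\sigma_w(\tau)>2e_w(\tau)$, then $f^w_\tau$ has a unique minimizer $y^w(\tau)$, and*
$$\|y^w(\tau)-y(\tau)\|_\tau\le 2e_w(\tau)/\sigma_w(\tau).$$

*Proof.* For $\|h\|_\tau=1$ and $0<r<1$, integrating (4) gives
$$h^T\nabla f^w_\tau(y(\tau)+rh)\ge-e_w+\sigma_w\frac r{1+r}.\tag{6}$$
This is positive when $2e_w/\sigma_w<r<1$. For every such $r$, the minimum over the ball of radius $r$ is attained in its interior. It is a global minimum by convexity, and it is unique because $H_w\succ0$ there. □

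**Theorem 2.1 (A fixed subproblem tracks the central path).** *Under Assumption 1, there is $w\in[0,q]^q$ with at most $2m$ active blocks such that $f^w_\tau$ has a unique minimizer $y^w(\tau)$ for all small $\tau$, and*
$$\lim_{\tau\downarrow0}\|y^w(\tau)-y(\tau)\|_\tau=0.$$
*For every $m$, the statement fails if $2m$ is replaced by $2m-1$.*

*Proof.* By Lemma 2.3, the limits $\overline H_j(0)$ and $\overline g_j(0)$ exist. The matrices $\overline H_j(0)$ are positive semidefinite and sum to $I$. Choose them one at a time so that each choice shrinks the common kernel. This gives a set $S$ with $|S|\le m$ and $\sum_{j\in S}\overline H_j(0)\succ0$.

Apply Lemma 2.2 to $S$ and the vectors $\overline g_j(0)$. Then $\sigma_w$ has a positive limit and $e_w\to0$, so Lemma 2.4 applies.

For sharpness, take the $2m$ scalar blocks $1\pm y_i\ge0$, with $b=0$ and the start $(I,0,I)$. Then $b_\tau=0$ and $R=0$. If a block containing $y_i$ is inactive, then $f^w_\tau$ is monotone in $y_i$ and has no unique minimizer. □

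By (4), the theorem gives $Z(\tau)^{-1/2}Z(y^w(\tau),\tau)Z(\tau)^{-1/2}\to I$. The subproblem thus predicts even the deleted slacks with vanishing relative error.

**Example 2.1 (The role of the weights).** Maximize $y$ subject to $q$ copies of $-y\ge0$. The feasible central path of this degenerate problem is $x_j=1/q$, $z_j=q\tau$. At such a point, the predictor of [10] with $s<q$ blocks has perturbation $\delta_\epsilon=q\sqrt{q-s}/s>1$, by equations (14), (17) and (21) there. Condition 1 of [10] requires $\delta_\epsilon=O(\sqrt\tau)$, so for small $\tau$ it forces all $q$ blocks to be kept. One block of weight $q$ reproduces the path exactly.

## 3 Algorithm

Each iteration first tries a *long step* along the path of the current subproblem. If that fails, it takes a *short step* along the central path and reviews the weights. The short step uses the following combination of known results.

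**Lemma 3.1 (Preconditioner and spanning blocks).** *Let $Z(y,\tau)\succ0$ and $0<\delta'\le1/2$. With probability at least $1-\delta'$, one can compute a matrix $P$, built from at most $2m$ blocks, and a set $S$ with $|S|\le m$, such that at $(y,\tau)$*
$$H\preceq P\preceq600H,\qquad P\preceq2400\,mn^2\sum_{j\in S}H_j.\tag{7}$$
*The cost is $O(d\Pi)+(\Pi+m^{O(1)})\log^{O(1)}(n/\delta')$. There is also a deterministic polynomial-time procedure.*

*Proof.* Factor $Z=FF^T$ blockwise. In $O(d\Pi)$ operations, form the rows $a_l^T$ of the matrix that maps $h$ to the entries of the diagonal blocks of $F^{-1}(\mathcal A^*h)F^{-T}$. There are $\sum_jn_j^2\le n^2$ rows, and $H_j$ is the sum of $a_la_l^T$ over the rows of block $j$. If $m=1$, take the largest row, scale its square to equal $H$, and let $S$ be its block. Now assume $m\ge2$.

Say that reweighted vectors approximate a family *within a factor $\kappa$* if their sum of outer products lies between the original sum and $\kappa$ times it. We apply two results to the vectors $(a_l,1)\in\mathbb R^{m+1}$.

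- Sampling by approximate leverage scores [17] gives $O(m\log(m/\delta'))$ reweighted vectors within a factor 3, with the stated probability and cost.
- For vectors in $\mathbb R^r$ and $\eta>1$, the deterministic polynomial algorithm of [18] gives at most $\lceil\eta r\rceil$ reweighted vectors within a factor $((\sqrt\eta+1)/(\sqrt\eta-1))^2$.

With $\eta=4/3$, the second factor is below 194, and $\lceil4(m+1)/3\rceil\le2m$. Let $\alpha_l$ be the resulting weights and $P=\sum\alpha_la_la_l^T$. The first $m$ coordinates give $H\preceq P\preceq600H$. The last coordinate gives $\sum\alpha_l\le600n^2$.

Among the retained $a_l$, choose a basis in which all of them have coefficients of modulus at most 2. Such a basis can be found in polynomial time [19]. Let $S$ be the set of its blocks. By Cauchy–Schwarz, every retained row satisfies $a_la_l^T\preceq4m\sum_{j\in S}H_j$, which proves (7).

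Omitting the sampling gives the deterministic procedure. □

**Primal recovery.** Suppose $Z=Z(y,\tau)\succ0$ and $H_w\succ0$. Put $h=-H_w^{-1}\nabla f_\tau(y)$, using the full gradient, and
$$X_j=\tau\big(Z_j^{-1}+w_jZ_j^{-1}(\mathcal A_j^*h)Z_j^{-1}\big).\tag{8}$$
Then $\mathcal AX=\tau(\sum_jg_j+H_wh)=b_\tau$, and
$$\|Z^{1/2}XZ^{1/2}/\tau-I\|_F^2=\sum_jw_j^2\,h^TH_jh\le q\,\|\nabla f_\tau(y)\|^2_{H_w^{-1}}.\tag{9}$$

**Reduced predictor.** Given $(y,\tau)$ and positive integers $\rho$ and $J$, put
$$N=2p\rho,\qquad \tau(s)=\tau(1-s)^\rho,\qquad \widehat M=H_w(y,\tau).$$
Starting from $u_0(s)=y$, compute the truncated power series
$$u_{l+1}(s)=u_l(s)-\widehat M^{-1}\nabla f^w_{\tau(s)}(u_l(s))\pmod{s^N},\qquad l=0,\dots,J-1.\tag{10}$$
Here the gradient means the rational expression (3). The recursion centers and predicts at once. It touches only active blocks, uses one factorization, and costs $O(JN^2\widehat\Pi)$ beyond that factorization.

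Let $K=10^8mn^2$. Let $\theta=\beta/(3n)$ in case (I), and $\theta=\beta/(3\sqrt n)$ in case (F).

**Condition 1 (Requirement for keeping the weights at $(u,\tau^+)$).**
$$H_w(u,\tau^+)\succeq P/K\qquad\text{and}\qquad\|\nabla f^w_{\tau^+}(u)\|_{P^{-1}}\le K^{-3}.$$

---

**Algorithm SDP:Reweighted**

1. Input: the data, a start of type (I) or (F), an integer $p\ge2$, a tolerance $\epsilon\in[0,1)$, and $\delta\in(0,1)$.
2. Set $\tau_0=1$ and $\nu=0$. The counter $\nu$ records the number of short steps.
3. For $k=0,1,\dots$, while $\tau_k>\epsilon$, put $(y,\tau)=(y^k,\tau_k)$ and do the following.

   **(a) Long step** (skipped if $k=0$).

   - Define $\rho$ so that $2^{\rho-1}$ is the largest power of 2 dividing $\nu$. Put $N=2p\rho$ and $\tau^+=\tau^p/2$.
   - Put $J=6N$ if the previous step was long, and $J=3N\lceil\log_2(1/\tau)\rceil$ otherwise.
   - Run (10), and set $y^+=u_J(s^+)$ with $s^+=1-(\tau^+/\tau)^{1/\rho}$.
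   - If all inverses in (10) existed and $Z^+=Z(y^+,\tau^+)\succ0$, compute $X^+$ by (8). If also $(X^+,y^+,Z^+)\in\mathcal N(\tau^+)$, accept the step and go to (c).

   **(b) Short step.**

   - Put $\tau^+=(1-\theta)\tau$ and increase $\nu$ by 1. Compute $P$ and $S$ at $(y,\tau^+)$ by Lemma 3.1, with $\delta'=\delta/(2\nu^2)$.
   - From $u=y$, repeat $u\leftarrow u-P^{-1}\nabla f_{\tau^+}(u)$ until $\|\nabla f_{\tau^+}(u)\|_{P^{-1}}\le K^{-5}$.
   - If $k=0$ or Condition 1 fails, choose new weights $w$ by Lemma 2.2 from $S$ and the vectors $g_j(u,\tau^+)$.
   - Put $y^+=u$ and $Z^+=Z(u,\tau^+)$, and compute $X^+$ by (8).

   **(c)** Set $(X^{k+1},y^{k+1},Z^{k+1},\tau_{k+1})=(X^+,y^+,Z^+,\tau^+)$.

---

Outside the two selection routines, the only $m\times m$ matrices factored are $P$ and $H_w$. Each comes from at most $2m$ blocks. The selection routines read all blocks, and their cost is included below.

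Since $\sum_\nu\delta/(2\nu^2)<\delta$, all calls of Lemma 3.1 succeed with probability at least $1-\delta$. **We work on this event from now on.** With the deterministic procedure the event is certain, and everything below holds except the operation count in Theorem 4.1.

## 4 Polynomial Global Convergence

Long steps are accepted only after a test, so global convergence depends on the short step alone.

**Lemma 4.1 (Before centering).** *If $(X,y,Z)\in\mathcal N(\tau)$ and $\tau^+=(1-\theta)\tau$, then $Z'=Z(y,\tau^+)\succ0$ and*
$$\|y-y(\tau^+)\|_{H(y,\tau^+)}\le1/199.$$

*Proof.* Write $Z'=Z^{1/2}(I-E)Z^{1/2}$, where $E=\theta\tau Z^{-1/2}RZ^{-1/2}$. We claim that for some symmetric $U$,
$$\|E\|_F\le2\beta,\qquad \mathcal AU=b_{\tau^+}/\tau^+,\qquad \|Z^{1/2}UZ^{1/2}-I\|_F\le2\beta.$$

In case (F), $E=0$. For $U=X/\tau^+$ the last norm is at most $(\beta+\theta\sqrt n)/(1-\theta)\le2\beta$.

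In case (I), Lemma 2.1 and (2) give $\tau\operatorname{tr}Z^{-1}\le3n$. As $\|R\|\le2$, we get $\|E\|_F\le6n\theta=2\beta$. Take $U=X/\tau+\theta X^*/\tau^+$. The equation holds because $b_{\tau^+}=(1-\theta)b_\tau+\theta b$. Since $X^*\preceq\widetilde X$,
$$\|Z^{1/2}X^*Z^{1/2}\|_F\le X^*\bullet Z\le(2+\beta)n\tau.$$
So the last norm is at most $\beta+(2+\beta)n\theta/(1-\theta)\le2\beta$. This proves the claim.

It follows that $Z'\succ0$. The symmetric matrices $Z'^{1/2}UZ'^{1/2}$ and $(I-E)^{1/2}Z^{1/2}UZ^{1/2}(I-E)^{1/2}$ have the same eigenvalues. Hence
$$\|Z'^{1/2}UZ'^{1/2}-I\|_F\le2\beta(1+2\beta)+2\beta\le1/200.$$
Because $\nabla f_{\tau^+}(y)=\mathcal A(Z'^{-1}-U)$, this gradient has $H(y,\tau^+)^{-1}$-norm at most $1/200$. As in (6), the outward derivative at local distance $r<1$ from $y$ is at least $-1/200+r/(1+r)$. This is positive for $r>1/199$. □

**Lemma 4.2 (After a short step).** *From a point of $\mathcal N(\tau)$, the centering loop ends after $O(\log n)$ passes, with*
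$$\|u-y(\tau^+)\|_{\tau^+}\le1000K^{-5}.\tag{11}$$
*The weights held at the end of the step satisfy Condition 1, and $(X^+,y^+,Z^+)\in\mathcal N(\tau^+)$.*

*Proof.* All quantities are taken at $\tau^+$. Let $\mathcal B=\{v:\|v-y(\tau^+)\|_P\le1/8\}$. By (7) and Lemma 4.1 we have $y\in\mathcal B$, since $\sqrt{600}/199<1/8$. Every $v\in\mathcal B$ satisfies $\|v-y\|_{H(y)}\le1/8+1/199<1/7$. So (4) and (7) give
$$\tfrac34H_j(y)\preceq H_j(v)\preceq\tfrac32H_j(y),\qquad \tfrac1{800}P\preceq H(v)\preceq\tfrac32P\qquad(v\in\mathcal B).\tag{12}$$

For $u\in\mathcal B$ we have $\nabla f(u)=G(u-y(\tau^+))$, where $G$ is an average of Hessians in $\mathcal B$. Each update therefore multiplies $\|u-y(\tau^+)\|_P$ by at most $1-1/800$, and stays in $\mathcal B$. Also $\|\nabla f(u)\|_{P^{-1}}$ lies between $1/800$ and $3/2$ times this distance. Since $m\le n^2$, the loop ends after $O(\log K)=O(\log n)$ passes, with
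$$\|u-y(\tau^+)\|_P\le800K^{-5}.\tag{13}$$
Together with (12), this gives (11).

Retained weights satisfy Condition 1 by definition. New weights satisfy it because $\nabla f^w(u)=\nabla f(u)$ and
$$H_w(u)\succeq\tfrac34\sum_{j\in S}H_j(y)\succeq P/K.$$
In either case the right side of (9) is at most $qK\cdot K^{-10}\le\beta^2$. □

The kernel of $H_w$ consists of those $h$ with $\mathcal A_j^*h=0$ for all active $j$. It does not depend on the point, so the matrices $H_w$ in subsequent long steps are also positive definite.

**Theorem 4.1 (Polynomial global convergence).** *Under Assumption 1, with probability at least $1-\delta$, every iterate lies in $\mathcal N(\tau_k)$. For $\epsilon>0$ the algorithm stops within $\lceil\theta^{-1}\ln(1/\epsilon)\rceil$ iterations. This is $O(n\log(1/\epsilon))$ in case (I) and $O(\sqrt n\log(1/\epsilon))$ in case (F). With $\ell=\log_2(2n(k+1)/\delta)$, iteration $k$ costs at most*
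$$O(d\Pi)+\Pi\,\ell^{O(1)}+(mdp\ell)^{O(1)}\log(2/\epsilon).$$

*Proof.* The first claim follows by induction from Lemma 4.2 and the acceptance test. Both kinds of step multiply $\tau$ by at most $1-\theta$. For the cost, add the bounds of Lemmas 2.2, 3.1 and 4.2 to the costs of (8), (10) and the reduced factorizations, using $\rho\le1+\log_2k$ for $k\ge1$. □

When the blocks are numerous, the factor $m$ in the assembly cost $m\Pi$ is thus replaced by $d$ plus a polylogarithmic term. We next bound the number of subproblems.

**Lemma 4.3 (Condition 1 on the central path).** *In a short step, the following hold at $\tau^+$.*

1. *New weights satisfy $\sigma_w\ge10^4/K$ and $e_w\le30K^{-4}$.*
2. *Condition 1 implies $\sigma_w\ge1/(3K)$ and $e_w\le30K^{-3}$.*
3. *Condition 1 holds if $\sigma_w\ge1600/K$ and $e_w\le K^{-3}/2$.*

*Proof.* Put $v=y(\tau^+)$. By (12) and (13), every $w\in[0,q]^q$ satisfies
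$$\tfrac12H_w(u)\preceq H_w(v)\preceq2H_w(u),\qquad \|\nabla f^w(u)-\nabla f^w(v)\|_{P^{-1}}\le1200qK^{-5}\le K^{-4}.$$
Comparing $P$ with $H(v)$ by (12), we obtain
$$e_w\le\sqrt{800}\,\big(\|\nabla f^w(u)\|_{P^{-1}}+K^{-4}\big),\qquad \|\nabla f^w(u)\|_{P^{-1}}\le\sqrt{3/2}\;e_w+K^{-4}.$$
These give the three gradient claims. The three matrix claims follow, in order, from
$$H_w(v)\succeq\frac{3P}{4\cdot2400mn^2}\succeq\frac{H(v)}{4800mn^2},\qquad H_w(v)\succeq\frac P{2K}\succeq\frac{H(v)}{3K},\qquad H_w(u)\succeq\frac{800H(v)}K\succeq\frac PK.\quad\square$$

**Theorem 4.2 (Number of subproblems).** *On the event of Theorem 4.1, and even if $\epsilon=0$, new weights are chosen at most*
$$1+32K^4qm^3n^{3/2}(n+1)^m=(n+1)^{m+O(1)}$$
*times.*

*Proof.* Suppose $w$ is chosen at $\tau'$ and replaced at $\tau''<\tau'$. If $V([\tau'',\tau'])\le K^{-4}$, then $\sigma_w$ and $e_w$ have changed by at most $qK^{-4}\le10^{-8}K^{-3}$. Parts 1 and 3 of Lemma 4.3 then show that Condition 1 holds at $\tau''$, a contradiction.

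So each replacement accounts for more than $K^{-4}$ of variation, on intervals with disjoint interiors. Lemma 2.3 completes the proof. □

## 5 Local Convergence of Arbitrary Order

In this section $\epsilon=0$. Lemma 5.1 describes the path of a subproblem that is never discarded. Lemmas 5.2 and 5.3 show that long steps along this path are accepted. Theorem 5.1 combines these facts with Theorem 4.2.

Call $w\in[0,q]^q$ *stable* if $\sigma_w(\tau)\ge1/(4K)$ and $e_w(\tau)\le31K^{-3}$ for all small $\tau$. For such $w$ and $\tau$, Lemma 2.4 gives
$$\|y^w(\tau)-y(\tau)\|_\tau\le248K^{-2}.\tag{14}$$

**Lemma 5.1 (Analyticity of the reduced path).** *Let $w$ be stable. There are an integer $\rho_w\ge1$ and a function $\psi$, holomorphic near 0, such that $y^w(t^{\rho_w})=\psi(t)$ for small $t>0$. If (1) has a strictly complementary solution, one may take $\rho_w=1$.*

*Proof.* For small $\tau$, the point $y^w(\tau)$ is characterized by $Z(y,\tau)\succ0$ and $\nabla f^w_\tau(y)=0$. So $y^w$ is semialgebraic. It is bounded by (14) and Lemma 2.1. The Newton–Puiseux theorem now gives a convergent expansion in nonnegative integer powers of some $\tau^{1/\rho_w}$.

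For the second claim we use the following theorem of Preiß and Stoer [20]; see also Lu and Monteiro [21]. Suppose an SDP has independent constraints and a strictly complementary solution, and fix $W\succ0$. Then a path of positive definite pairs with residuals proportional to $\tau$ and $XZ+ZX=2\tau W$ extends analytically to $\tau=0$.

Delete the inactive blocks from (1). The remaining constraints are independent because $H_w\succ0$. The matrices
$$Z^w_j=Z_j(y^w(\tau),\tau),\qquad X^w_j=\tau w_j(Z^w_j)^{-1}$$
form such a path for the subproblem, with $W_j=w_jI$. It remains to find a strictly complementary solution of the subproblem.

Apply Lemma 2.1 on the central path, using a solution with $X^*+Z^*\succ0$. For small $\tau$ it gives
$$Z(\tau)^{-1}\bullet Z^*+X(\tau)^{-1}\bullet X^*=O(1).$$
Hence $Z^*\preceq c'Z(\tau)$ and $X^*\preceq c'X(\tau)$ for a constant $c'$, so $X(\tau)+Z(\tau)$ is uniformly positive definite. By (4) and (14), $X^w_j$ and $Z^w_j$ lie between positive constant multiples of $X_j(\tau)$ and $Z_j(\tau)$, respectively. They are therefore bounded, and any accumulation point as $\tau\downarrow0$ is the required solution. □

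**Lemma 5.2 (Acceptance).** *Let $w$ be stable and $\tau$ small. If $\|v-y^w(\tau)\|_\tau\le K^{-2}$, then (8) at $(v,\tau)$ gives a point of $\mathcal N(\tau)$.*

*Proof.* By (14), $\|v-y(\tau)\|_\tau\le250K^{-2}$. Let $H$ be the Hessian at $y(\tau)$. Then (4) gives
$$Z(v,\tau)\succ0,\qquad H_w(v,\tau)\succeq H/(8K),\qquad \|\nabla f_\tau(v)\|_{H^{-1}}\le500K^{-2}.$$
So the right side of (9) is at most $8qK(500K^{-2})^2\le\beta^2$. □

**Lemma 5.3 (After a long step).** *Fix a stable $w$ and let $\rho=\rho_w$. Suppose that $\tau$ is sufficiently small and that either*

- *(a) $\|y-y^w(\tau)\|_\tau\le250K^{-2}$ and $J=3N\lceil\log_2(1/\tau)\rceil$, or*
- *(b) $\|y-y^w(\tau)\|_\tau\le\sqrt\tau$ and $J=6N$.*

*Then the long step from $(y,\tau)$ is accepted, and $\|y^+-y^w(\tau^+)\|_{\tau^+}\le\sqrt{\tau^+}$.*

*Proof.* Let $Z$, $H$ and $\widehat M=H_w$ be evaluated at $(y,\tau)$. In both cases $\|y-y(\tau)\|_\tau\le500K^{-2}$. So (4) gives
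$$H/(8K)\preceq\widehat M\preceq2qH(y(\tau),\tau),\qquad \tau Z^{-1}=O(1).$$
On $\mathbb C^m$ define $|h|=\sqrt{8K}\,\|h\|_{\widehat M}$. Then
$$\|h\|_H\le|h|\le K\|h\|_\tau,\qquad \|h\|=O(|h|).\tag{15}$$

Put $t=\tau^{1/\rho}$ and $Y(s)=\psi(t(1-s))$. For small $\tau$, the function $Y$ is holomorphic on $|s|<2$ and equals $y^w(\tau(s))$ for real $s\in(-1,1)$. Let $D$ be the complex disc $|s|\le\tau^2$, and put $r=\max_{s\in D}|Y(s)-y|$. By (5) and (15),
$$r\le K\|y-y^w(\tau)\|_\tau+O(\tau).$$
Thus $r\le1/20$ in both cases, and $r=O(\sqrt\tau)$ in case (b).

*Contraction.* For $s\in D$, consider the map
$$T_s(v)=v-\widehat M^{-1}\nabla f^w_{\tau(s)}(v)$$
on the ball $|v-Y(s)|\le r$. There $Z(v,\tau(s))=Z^{1/2}(I-E)Z^{1/2}$, with
$$E=Z^{-1/2}\big(\mathcal A^*(v-y)+(\tau-\tau(s))R\big)Z^{-1/2},\qquad \|E\|\le2r+O(\tau^2)\le\tfrac16.$$
So all required inverses exist. The identity $T_s(Y(s))=Y(s)$ holds for real $s\in D$, and hence on all of $D$.

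For $h,h'\in\mathbb C^m$ put $B_j=Z_j^{-1/2}(\mathcal A_j^*h)Z_j^{-1/2}$, and define $B_j'$ likewise. Then
$$h'^T\big(H_w(v,\tau(s))-\widehat M\big)h=\sum_jw_j\operatorname{tr}\Big(B_j'\big[(I-E_j)^{-1}B_j(I-E_j)^{-1}-B_j\big]\Big).$$
By the Neumann series and Cauchy–Schwarz, its modulus is at most
$$\big((1-\|E\|)^{-2}-1\big)\|h\|_{\widehat M}\|h'\|_{\widehat M}\le3\|E\|\,\|h\|_{\widehat M}\|h'\|_{\widehat M}.$$
The derivative of $T_s$ is $\widehat M^{-1}(\widehat M-H_w(v,\tau(s)))$. So $T_s$ has Lipschitz constant at most $\gamma=6r+O(\tau^2)\le1/2$ in the norm $|\cdot|$, and it maps the ball into itself.

In case (a), $\gamma^J\le2^{-J}\le\tau^{3N}$. In case (b), $\gamma=O(\sqrt\tau)$ and $J=6N$. In both cases,
$$\|T_s^J(y)-Y(s)\|=O(\tau^{3N})\quad\text{uniformly for }s\in D.\tag{16}$$

*Extrapolation.* The function $s\mapsto T_s^J(y)$ is holomorphic on $D$. Truncation commutes with sums, products and inverses of power series. Hence (10) is well defined, and $u_J$ is the Taylor polynomial of degree $N-1$ of this function.

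By (16) and Cauchy's estimate, for $l<N$ the coefficients of $s^l$ in $u_J$ and $Y$ differ by $O(\tau^{3N-2l})=O(\tau^N)$. On $[0,1]$, the $N$th derivative of $Y$ is $O(t^N)=O(\tau^{2p})$. Since $s^+\in(0,1)$ and $Y(s^+)=y^w(\tau^+)$, Taylor's theorem gives
$$\|y^+-y^w(\tau^+)\|=O(\tau^N)+O(\tau^{2p})=O\big((\tau^+)^2\big).$$
By (5), $\|y^+-y^w(\tau^+)\|_{\tau^+}=O(\tau^+)$. For small $\tau$ this is at most $\min(\sqrt{\tau^+},K^{-2})$, and Lemma 5.2 shows that the step is accepted. □

**Theorem 5.1 (Q-order $p$ with at most $2m$ blocks).** *Let Assumption 1 hold, fix an integer $p\ge2$, and run Algorithm SDP:Reweighted with $\epsilon=0$ from a start of type (I) or (F). With probability at least $1-\delta$, only finitely many steps are short. For all later iterations:*

1. *The weights and $\rho$ are fixed, and at most $2m$ blocks are active.*
2. *We have $\tau_{k+1}=\tau_k^p/2$. The gap and the nonzero residuals converge to zero with Q-order $p$.*
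3. *An iteration forms and factors one new matrix $H_w$, and costs $O\big(\Pi+(m+p^3\rho^3)\widehat\Pi\big)$ operations.*

*If (1) has a strictly complementary solution, the same holds for the variant that always uses $\rho=1$.*

*Proof.* Suppose there are infinitely many short steps. By Theorem 4.2, the weights eventually equal a fixed $w$. They satisfy Condition 1 along a sequence $\tau\downarrow0$. By part 2 of Lemma 4.3, the limit of $\sigma_w$ is at least $1/(3K)$, and the limit of $e_w$ is at most $30K^{-3}$. Hence $w$ is stable.

The counter $\nu$ takes every positive integer value. So there are arbitrarily late short steps after which $\rho=\rho_w$. Take one so late that the weights are final and $\tau$ is small enough for Lemma 5.3.

By (11) and (14), its output satisfies hypothesis (a) of that lemma. The next step is therefore long, and its output satisfies hypothesis (b). A long step changes neither $w$ nor $\rho$. By induction all subsequent steps are long, which is a contradiction. Under strict complementarity we may take $\rho_w=1$, so the same argument covers the variant.

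Claim 1 is now immediate. Claim 2 follows from (2) and the proportionality of the residuals to $\tau_k$.

For claim 3, the matrix $H_w(y^+,\tau^+)$ used in (8) is the matrix $\widehat M$ of the next iteration. Forming and factoring it costs $O(m\widehat\Pi)$. With $J=6N$, the recursion (10) costs $O(N^3\widehat\Pi)$. The rest of (8) and the acceptance test cost $O(\Pi+\widehat\Pi)$. Here "later iterations" start with the second long step of the final run, from which point $J=6N$. □

## 6 Conclusions

For a block diagonal SDP satisfying Assumption 1, a weighted subproblem with at most $2m$ blocks follows the tail of the central path, and this number cannot be lowered. The resulting algorithm keeps the classical iteration bounds, settles on one subproblem, and converges with any prescribed Q-order. In its final phase, the inactive blocks serve only to recover the primal iterate and to verify the step.

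The results are theoretical. The constants are large, and rounding errors are not analyzed. We do not bound the iteration at which the final phase begins. Without strict complementarity we also do not bound the final exponent $\rho$, although it affects only the work on the active blocks.

Two questions remain. One is whether the number of subproblems can be made polynomial in both $m$ and $n$, perhaps by following a different path. The other is whether gradient-preserving weights give quadratic convergence with a first-order AHO predictor under strict complementarity alone.
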